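# The Price of State Feedback in Unbiased Policy Gradient Estimation for Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient variance of parameter-based exploration (PGPE) has a bound that does not grow with the horizon $T$, unlike that of REINFORCE. We ask how small the variance can be under *any* smooth exploration scheme, once the expected squared perturbation of the actions is fixed. We consider linear policies with $\ell$ parameters, unbiased estimators that observe a bounded episode return, and the worst case over history-dependent environments.

For scalar actions, features of norm at most one and $T\ge\ell$, the normalized minimax variance is $\ell T$ if the features ignore the actions, and PGPE attains it. If the features may react to the actions, we prove that it is $(1-O(\ell^{-1/5}))\,\ell(2T-\ell)$, uniformly in $T$. The lower bound applies Hardy's inequality along a random chain of subspaces. The upper bound comes from a rank-one modification of PGPE, which at $T=\ell^2$ beats both PGPE and REINFORCE in the worst case by a factor of at least $(\ell-1)/2$. We also find the leading constant, as $\ell\to\infty$, for arbitrary time-varying feature bounds and for a model with $\ell$-dimensional actions.

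## 1 Introduction

A policy gradient method perturbs a controller and correlates the perturbation with the return. *REINFORCE* [21] perturbs each action independently, and *PGPE* [17] perturbs the parameter once per episode. Zhao, Hachiya, Niu and Sugiyama [22] compared the two for linear policies. They derived the optimal baseline for PGPE and gave a variance bound for it that is independent of the horizon, whereas their bounds for REINFORCE increase with the horizon.

All of these bounds tend to zero as the exploration noise grows. To ask how far they can be improved, one must therefore fix the amount of noise. We fix the *exploration energy*, which is the expected total squared difference between the executed and the nominal actions. This reveals a cost that the variance bounds do not show. A parameter perturbation persists through the episode, so the state can react to it and move to where it does the most harm.

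Later comparisons of the two methods give convergence rates for each [20, 10]. Intermediate schemes let the parameter perturbation follow an autoregression [19] or redraw it periodically [15]. Recent lower bounds concern the number of samples needed for optimization [14, 2]. To our knowledge, none of this work determines the least variance over exploration schemes.

The closest mathematical work is on private query answering. There the features are queries, the energy is the error, and the Fisher information measures leakage. For queries fixed in advance, the trade-off is studied in [4, 3] and, for matrix mechanisms, in [9]. Our Theorem 2 is a benchmark of this kind. The gap between oblivious and adaptive queries is studied in [1, 13], and Nikolov and Tang [12] show that it is at most polylogarithmic for linear queries on large datasets. Those results use differential privacy and maximum error, so they neither imply nor follow from ours.

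In this paper, we determine the cost of feedback with its leading constant. Suppose that the feature at step $t$ has norm at most $d_t$. Without feedback, the normalized minimax variance of unbiased estimation is exactly $\Lambda_0^2$. With feedback, it is $(1-O(\ell^{-1/5}))\Lambda^2$. Here

$$
\Lambda_0=\max_{w}\sum_{t=1}^T d_t\sqrt{w_t},\qquad
\Lambda=\max_{w}\sum_{t=1}^T d_t\sqrt{w_t(2-w_t)},\tag{1}
$$

and both maxima are over $w\in[0,1]^T$ with $\sum_t w_t\le\ell$. The main contribution is the lower bound with feedback. It covers non-Gaussian schemes with arbitrary memory, and no argument based on a fixed feature sequence can reach it.

## 2 Policy Gradients with General Exploration

In this section, we define the class of methods over which we optimize.

### 2.1 Problem Formulation

At step $t=1,\dots,T$, the agent sees a feature vector $s_t\in\mathbb R^\ell$ and takes an action $a_t\in\mathbb R$. The nominal action is $\mu^\top s_t$, and $z_t=a_t-\mu^\top s_t$ is the perturbation.

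An *environment* is a randomized rule, possibly with internal memory, that generates $s_t$ from the earlier features and actions. Thus $s_t$ is a feature of an underlying state and need not be Markov itself. The return $R$ is drawn from a *return kernel* given the trajectory $h=(s_1,a_1,\dots,s_T,a_T)$.

An *exploration scheme* draws *records* $y_0,\dots,y_T$ in standard Borel spaces. The record $y_t$ is drawn after $s_t$ is seen, with density

$$q_t(y_t\mid s_1,\dots,s_t,y_0,\dots,y_{t-1};\mu)$$

with respect to a fixed $\sigma$-finite measure. The action $a_t$ is a measurable function of the features and records so far. Schemes are required to be *smooth*: each $q_t$ is jointly measurable, positive, continuously differentiable in $\mu$, and satisfies $\int\nabla_\mu q_t\,\mathrm dy_t=0$.

Let $\psi_t=\nabla_\mu\log q_t$ and $\psi=\sum_{t=0}^T\psi_t$. The *energy* and the *information* of a scheme are

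$$\mathcal E=\sum_{t=1}^T\mathbb E[z_t^2],\qquad \mathcal I=\sum_{t=0}^T\mathbb E\|\psi_t\|^2 .$$

Fix a budget $\varepsilon>0$ and a class $\mathcal K$ of environments. A scheme is *admissible* if, over all $\mu$ and all environments in $\mathcal K$, we have $\sup\mathcal E\le\varepsilon$ and $\sup\mathcal I<\infty$. The $\psi_t$ are then martingale differences, so $\mathcal I=\mathbb E\|\psi\|^2$.

The target is $\nabla J(\mu)$, where $J(\mu)=\mathbb E[R]$ under the scheme and the environment is held fixed. As in [22], each scheme differentiates its own expected return. An *unbiased estimator* is a function of $\mu$ and $N$ independent episodes, with their records and returns, whose mean is $\nabla J(\mu)$ for every return kernel. It may depend on the environment.

### 2.2 Review of REINFORCE and PGPE

In REINFORCE, the records are the actions $a_t\sim\mathcal N(\mu^\top s_t,\sigma^2)$, and $\psi=\sum_t z_ts_t/\sigma^2$.

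In PGPE, the only nontrivial record is $\theta\sim\mathcal N(\mu,\Sigma)$. The actions are $a_t=\theta^\top s_t$, and $\psi=\Sigma^{-1}(\theta-\mu)$.

Both methods use the score estimator with a constant baseline $b$:

$$\widehat g_b=\frac1N\sum_{n=1}^N(R^n-b)\psi^n .$$

## 3 Variance of Gradient Estimates

In this section, we relate variance to information and evaluate the two classical methods. We write $\mathbf{Var}$ for the trace of the covariance matrix and use the following assumptions.

**Assumption (A):** The return lies in a known interval of length $2\Delta$, which we shift to $[-\Delta,\Delta]$. The return kernel is otherwise arbitrary.

**Assumption (B):** $\|s_t\|\le d_t$ always holds, for known $d_1,\dots,d_T>0$.

Rewards in $[\alpha,\beta]$ with discount factor $\gamma$ give $\Delta=(\beta-\alpha)(1-\gamma^T)/(2(1-\gamma))$. Assumption (B) is a deterministic form of the upper bound in Assumption (C) of [22].

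Let $\mathcal K_{\rm fb}$ contain all environments satisfying (B), and let $\mathcal K_0\subset\mathcal K_{\rm fb}$ contain those that ignore the actions. Under (A), the *normalized minimax variance* is

$$
\Gamma(\mathcal K)=\frac{N\varepsilon}{\Delta^2}\;
\inf_{\substack{\text{admissible scheme}\\ \text{unbiased }\widehat g}}\;
\sup_{\substack{\mu,\ \text{environment in }\mathcal K\\ \text{return kernel}}}\mathbf{Var}[\widehat g].
$$

All our bounds hold for every $N$ and $\varepsilon$. The proofs are in the Appendix.

**Theorem 1.** *Under Assumption (A), fix an admissible scheme, an environment and $\mu$. Then $\widehat g_0$ is unbiased and*

$$\mathbf{Var}[\widehat g_0]\le\Delta^2\mathcal I/N.$$

*When $R=\pm\Delta$ is a fair coin independent of $h$, every unbiased estimator satisfies*

$$\mathbf{Var}[\widehat g]\ge\Delta^2\bar{\mathcal I}/N,\qquad \bar{\mathcal I}:=\mathbb E\big\|\mathbb E[\psi\mid h]\big\|^2 .$$

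The upper bound also holds for the optimal baseline. The coin return can be produced by rewards that are either all $\alpha$ or all $\beta$. Hence, for score estimators, our lower bounds also hold under the reward assumption of [22].

Next, we settle the case without feedback.

**Theorem 2.** *Under Assumptions (A) and (B), $\Gamma(\mathcal K_0)=\Lambda_0^2$. If $d_t\equiv1$ and $T\ge\ell$, this equals $\ell T$ and is attained by isotropic PGPE.*

In this case no smooth scheme improves on PGPE, which supports the conclusion of [22] in a strong form. The situation changes when the features can react.

**Theorem 3.** *Under Assumptions (A) and (B), let $d_t\equiv1$ and $T\ge\ell$, and impose the energy budget on $\mathcal K_{\rm fb}$. For every unbiased estimator, the worst-case value of $N\varepsilon\,\mathbf{Var}[\widehat g]/\Delta^2$ is at least*

- *$T^2$ for REINFORCE with any fixed $\sigma$;*
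- *$\ell^2(T-\ell+1)$ for PGPE with any fixed $\Sigma\succ0$.*

At long horizons, feedback thus costs PGPE a factor of about $\ell$ or more. The next section shows that a factor of two is both sufficient and, in high dimension, necessary.

## 4 Variance Reduction by Refreshing the Perturbation

In this section, we modify PGPE and prove that the modification is asymptotically minimax.

### 4.1 Basic Idea of Refreshing

Only the component of $\theta-\mu$ along $s_t$ affects the current action. We partly redraw that component before acting and keep the others.

Fix $u,\lambda>0$. *Refreshed PGPE* draws $\theta_0\sim\mathcal N(\mu,(\lambda/u)I)$. At step $t$, it sets

$$v_t=s_t/\|s_t\|,\qquad r_t=\sqrt{u^2+\|s_t\|^2},\qquad \delta_t=r_t-u,$$

where $v_t$ is a fixed unit vector if $s_t=0$. With a fresh $\xi_t\sim\mathcal N(0,1)$, it computes

$$
\theta_t=\theta_{t-1}+\frac{\sqrt{\lambda\delta_t}\,\xi_t-\delta_t\,v_t^\top(\theta_{t-1}-\mu)}{r_t}\,v_t,
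\qquad a_t=\theta_t^\top s_t.\tag{2}
$$

Its score is

$$\psi=\frac u\lambda(\theta_0-\mu)+\sum_{t=1}^T\sqrt{\delta_t/\lambda}\;\xi_tv_t.\tag{3}$$

Each step takes $O(\ell)$ operations.

Update (2) is a noisy normalized LMS step. Our analysis uses the squared-distance potential familiar from the robustness theory of LMS [7] and from Euclidean iterative database constructions [6, 12]. The particular gain and noise level in (2) are what give the sharp constant.

### 4.2 Minimax Variance with Feedback

For $T>\ell$, let $u_*>0$ be the solution of

$$\sum_{t=1}^T\Big(1-\frac{u}{\sqrt{u^2+d_t^2}}\Big)=\ell.\tag{4}$$

It exists because the left side decreases continuously from $T$ to $0$.

**Theorem 4.** *Under Assumptions (A) and (B), $\Gamma(\mathcal K_{\rm fb})\le\Lambda^2$. For $T>\ell$, this bound is achieved by refreshed PGPE with $u=u_*$, $\lambda=\varepsilon/\Lambda$ and the estimator $\widehat g_0$.*

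The following converse is our main result.

**Theorem 5.** *There is an absolute constant $C$ such that, under Assumptions (A) and (B), for all $\ell$, $T$ and $d_1,\dots,d_T$,*

$$\Gamma(\mathcal K_{\rm fb})\ge(1-C\ell^{-1/5})\,\Lambda^2 .$$

For $d_t\equiv1$ and $T\ge\ell$, concavity gives $w_t=\ell/T$ in (1). Therefore

$$\Lambda^2=\ell(2T-\ell),\qquad
\frac{\Gamma(\mathcal K_{\rm fb})}{\Gamma(\mathcal K_0)}=2-\frac\ell T-O(\ell^{-1/5}).$$

Some correction in low dimension is necessary. For $\ell=1$, PGPE achieves $T$ even with feedback, while $\Lambda^2=2T-1$.

The hard environment works in rounds. It shows a basis of a subspace and observes the resulting vector of action perturbations. It then restricts all later features to a smaller random subspace containing that vector. The scheme must either keep paying for its old error or spend information to remove it. The proof quantifies this choice by one Hardy term per round.

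### 4.3 Dependence on the Number of Feedback Steps

We next isolate the cost of each opportunity to react, by letting one step probe every direction. Let actions lie in $\mathbb R^\ell$, with nominal action $S_t\mu$ for a feature matrix $S_t\in\mathbb R^{\ell\times\ell}$. The energy is $\sum_t\mathbb E\|a_t-S_t\mu\|^2$. Replace (B) by

$$\sum_{t=1}^T\|S_t\|_F^2\le D,$$

and call the resulting classes $\mathcal K'_{\rm fb}$ and $\mathcal K'_0$. Define

$$M_0=0,\qquad M_{j+1}=(1+M_j^2)/2 .$$

This is the sequence of the Cayley–Moser stopping problem [11].

**Theorem 6.** *Under Assumption (A), $\Gamma(\mathcal K'_0)=\ell D$ and $\Gamma(\mathcal K'_{\rm fb})\le2M_T\,\ell D$. For each fixed $T$,*

$$\lim_{\ell\to\infty}\frac{\Gamma(\mathcal K'_{\rm fb})}{\Gamma(\mathcal K'_0)}=2M_T .$$

The limiting price of feedback is $1$, $5/4$ and $89/64$ for $T=1,2,3$, and it increases to $2$.

## 5 Illustration

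Table 1 evaluates the bounds of Theorems 2–4. No simulation is involved.

**Table 1:** Worst-case variance in units of $\Delta^2/N$, for $\ell=100$, $d_t\equiv1$ and $\varepsilon=T$.

| Method | $T=10^2$ | $T=10^3$ | $T=10^4$ | $T=10^6$ |
|---|---|---|---|---|
| REINFORCE, at least | 100 | 1,000 | 10,000 | 1,000,000 |
| PGPE with feedback, at least | 100 | 9,010 | 9,901 | 9,999 |
| Theorem 4 with feedback, at most | 100 | 190 | 199 | 200 |
| Optimum without feedback | 100 | 100 | 100 | 100 |

Choosing the better of the two classical methods is not enough. At $T=\ell^2$, both exceed the bound of Theorem 4 by a factor of at least

$$\frac{\ell^2-\ell+1}{2\ell-1}\ge\frac{\ell-1}{2}.$$

## 6 Conclusions

We determined how far the variance of PGPE and REINFORCE can be reduced for linear policies at a given exploration energy. The answer is exact without feedback and has the exact leading constant, as $\ell\to\infty$, with feedback.

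The results are worst-case statements about unbiased estimation of the gradient in $\mu$. The hard environments have memory and are tailored to the parameter at which the gradient is taken. Biased estimators, and estimators that exploit the timing of individual rewards, are not covered. The exact value with feedback in a fixed dimension $\ell\ge2$ remains open.

## Appendix

We begin with three lemmas. The first contains Hardy's inequality and the identity behind James–Stein estimation [18].

**Lemma 1.** *Let $X$ have a density $p$ on $\mathbb R^n$ that is positive and $C^1$ outside a finite set, which is empty if $n=1$. Let $\rho=\nabla\log p(X)$, and assume $\mathbb E\|\rho\|^2<\infty$.*

*(a) If $f$ is $C^1$ with bounded gradient and $\mathbb E f(X)^2<\infty$, then $\mathbb E[f(X)\rho]=-\mathbb E\nabla f(X)$.*

*(b) If $n\ge3$, $c\in\mathbb R^n$ and $\varphi=(X-c)/\|X-c\|^2$, then*

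$$(n-2)^2\,\mathbb E\|\varphi\|^2\le\mathbb E\|\rho\|^2,\qquad
\mathbb E\langle\rho,\varphi\rangle=-(n-2)\,\mathbb E\|\varphi\|^2 .$$

*Proof.* On almost every line parallel to a given axis, $fp$ is $C^1$, and both it and its derivative are integrable. The derivative therefore integrates to zero, which gives (a).

For (b), take $c=0$ and $\varphi_\eta(x)=x/(\|x\|^2+\eta)$ with $\eta>0$. Then

$$\frac{n-2}{\|x\|^2+\eta}\le\operatorname{div}\varphi_\eta\le\frac n{\|x\|^2},\qquad
\|\varphi_\eta\|^2\le\frac1{\|x\|^2+\eta}.$$

By (a), $\mathbb E\langle\rho,\varphi_\eta\rangle=-\mathbb E\operatorname{div}\varphi_\eta$. Cauchy–Schwarz then gives

$$(n-2)^2\,\mathbb E\big[(\|X\|^2+\eta)^{-1}\big]\le\mathbb E\|\rho\|^2.$$

Let $\eta\downarrow0$. The inequality follows by monotone convergence. The identity follows by dominated convergence, since $\operatorname{div}\varphi_\eta\to(n-2)/\|x\|^2$. □

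The second lemma is a case of the Blaschke–Petkantschin formula [16].

**Lemma 2.** *Let $X$ have density $p$ on $\mathbb R^n$. Given $X$, let $W$ be uniform among the $n'$-dimensional subspaces containing $X$. Then, given $W$, the density of $X$ on $W$ is proportional to $p(x)\|x\|^{n-n'}$.*

*Proof.* The orthogonal group acts transitively on pairs $(v,W)$ in which $v$ is a unit vector of $W$. Its unique invariant probability measure can be sampled by drawing either member uniformly and then drawing the other uniformly given the first.

Write $X=rv$. The law of $(r,v,W)$ has density proportional to $p(rv)r^{n-1}$ with respect to $\mathrm dr$ times this measure. Lebesgue measure on $W$ is proportional to $r^{n'-1}\,\mathrm dr\,\mathrm dv$, which gives the claim. □

We now define the hard environments. Write $P_U$ for the orthogonal projection onto $U$. A *design* is a finite collection of blocks, each of which owns a fixed subspace $U\subset\mathbb R^\ell$ and a fixed set of time steps. Different blocks have orthogonal subspaces and disjoint time sets, which may interleave. At all other times, $s_t=0$. There are two kinds of block.

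**Static block.** The features $s_t\in U$ are fixed. The block also has fixed vectors $v_t\in U$ with $\sum_tv_tv_t^\top\preceq P_U$. Its *value* is $\sum_t v_t^\top s_t$.

**Reactive block.** The time steps are divided into successive rounds $B_1,\dots,B_K$. The block has integers $\dim U=n_1\ge\dots\ge n_K\ge3$ and masses $m_k>0$. Start with $V_1=U$, and write $P_k=P_{V_k}$. In round $k$, the features are measurable functions of $V_k$ satisfying

$$\sum_{t\in B_k}s_ts_t^\top=m_kP_k.\tag{5}$$

After the round, set

$$c_k=\frac1{m_k}\sum_{t\in B_k}a_ts_t,\qquad x_k=P_k\mu-c_k=-\frac1{m_k}\sum_{t\in B_k}z_ts_t.\tag{6}$$

If $k<K$, draw $V_{k+1}$ uniformly among the $n_{k+1}$-dimensional subspaces of $V_k$ that contain $x_k$. With $\nu_k=n_k-2$ and $\nu_{K+1}=0$, the *value* of the block is

$$\sum_{k=1}^K\sqrt{m_k(\nu_k^2-\nu_{k+1}^2)}.$$

For each $\mu$, a design defines an environment $\mathsf P_\mu$, in which the vector $\mu$ in (6) is a built-in constant. We evaluate the scheme at the same $\mu$. The policy gradient does not differentiate the built-in constant.

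For the vector actions of Section 4.3, treat each row of $S_t$, together with its action coordinate, as one feature and one action. All rows of a step belong to the same round of the same block. The definitions and the following proof are then unchanged.

**Lemma 3.** *If $\mathsf P_\mu\in\mathcal K$ for all $\mu$, then $\sqrt{\Gamma(\mathcal K)}$ is at least the sum of the values of the blocks.*

*Proof.* Fix an admissible scheme. As in the van Trees method [5], draw $\mu\sim\mathcal N(0,\omega^2I)$, and run the scheme at $\mu$ in $\mathsf P_\mu$. Put

$$\zeta=-\mu/\omega^2,\qquad \Psi=\zeta+\mathbb E[\psi\mid\mu,h].$$

Since $\mathbb E[\psi\mid\mu]=0$, we have $\mathbb E\|\Psi\|^2\le\ell/\omega^2+\sup\bar{\mathcal I}$. Let $\mathcal E_U$ be the expected energy spent in the block with subspace $U$. We will prove that

$$\text{value of the block}\le\sqrt{\mathcal E_U\;\mathbb E\|P_U\Psi\|^2}.\tag{7}$$

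Summing (7) over the blocks and using Cauchy–Schwarz bounds the total value by $\sqrt{\varepsilon(\ell/\omega^2+\sup\bar{\mathcal I})}$. The lemma then follows from Theorem 1 on letting $\omega\to\infty$.

*Static block.* Condition on $(I-P_U)\mu$ and on all features, records and drawn subspaces. The subspace draws of the other blocks depend on $\mu$ only through $(I-P_U)\mu$. Hence the conditional density of $P_U\mu$ is proportional to the prior times $\prod_tq_t$, and its logarithmic gradient is $P_U(\zeta+\psi)$.

Apply Lemma 1(a) to $z_t=a_t-\mu^\top s_t$. Since $z_t$ is a function of $(\mu,h)$,

$$\mathbb E[z_t\,v_t^\top\Psi]=\mathbb E[z_t\,v_t^\top(\zeta+\psi)]=v_t^\top s_t .$$

Now sum over $t$ and use Cauchy–Schwarz with $\sum_t(v_t^\top\Psi)^2\le\|P_U\Psi\|^2$. This proves (7).

*Reactive block: the posterior.* Let $\tau_k=\max B_k$ and $b_k=\nu_k-\nu_{k+1}$. Let $\mathcal F_k$ be generated by $(I-P_U)\mu$ and by all features, records and subspaces drawn up to the action at time $\tau_k$. It includes $V_k$ but not the draw of $V_{k+1}$.

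We claim that $\mathcal F_k$ determines $(I-P_k)\mu$, and that on the corresponding translate of $V_k$ the conditional density of $\mu$ is

$$
p_k(\mu)\propto e^{-\|\mu\|^2/(2\omega^2)}\prod_{t\le\tau_k}q_t(y_t\mid\cdots;\mu)\prod_{j<k}\|P_j\mu-c_j\|^{b_j}.\tag{8}
$$

To verify this, follow the draws in time order.

- A record multiplies the density by its factor $q_t$.
- Features and actions are functions of earlier draws, so they do not change the density.
- A subspace drawn by another block has a conditional law that does not involve $P_U\mu$, so it does not change the density either.
- When $V_{j+1}$ is drawn, $c_j$ is already known. Since $x_j\in V_{j+1}$, we learn that $(P_j-P_{j+1})\mu=(P_j-P_{j+1})c_j$. By Lemma 2, applied to $x_j$ in $V_j$, the restricted density is multiplied by $\|x_j\|^{n_j-n_{j+1}}=\|x_j\|^{b_j}$.

This proves (8). In particular, $p_k$ is positive and $C^1$ outside at most $k-1$ points, and $x_k\ne0$ almost surely.

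*Reactive block: the Hardy terms.* Put $\varphi_k=x_k/\|x_k\|^2$. The logarithmic gradient of (8) along $V_k$ is

$$\rho_k=P_k\Big(\zeta+\sum_{t\le\tau_k}\psi_t+\sum_{j<k}b_j\varphi_j\Big).$$

Suppose inductively that $\varphi_1,\dots,\varphi_{k-1}$ are square integrable. Then so is $\rho_k$. Apply Lemma 1(b) conditionally on $\mathcal F_k$ and take expectations. This shows that $\varphi_k$ is square integrable and that

$$\mathbb E\langle\rho_k,\varphi_k\rangle=-\nu_k\,\mathbb E\|\varphi_k\|^2.$$

We make three changes on the left side. The projection can be dropped, because $\varphi_k\in V_k$. The terms $\psi_t$ with $t>\tau_k$ can be added, because they have mean zero given $\mu$ and the past. Finally, $\psi$ can be replaced by $\mathbb E[\psi\mid\mu,h]$, because (5) and (6) show that $\varphi_k$ is a function of $(\mu,h)$. Thus

$$\mathbb E\Big\langle P_U\Psi+\sum_{j<k}b_j\varphi_j,\ \varphi_k\Big\rangle=-\nu_k\,\mathbb E\|\varphi_k\|^2 .$$

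Expanding a square and using $2b_k\nu_k-b_k^2=\nu_k^2-\nu_{k+1}^2$ gives

$$
0\le\mathbb E\Big\|P_U\Psi+\sum_{k=1}^Kb_k\varphi_k\Big\|^2
=\mathbb E\|P_U\Psi\|^2-\sum_{k=1}^K(\nu_k^2-\nu_{k+1}^2)\,\mathbb E\|x_k\|^{-2}.\tag{9}
$$

By (5), the map $(z_t)_{t\in B_k}\mapsto\sum_tz_ts_t$ has operator norm $\sqrt{m_k}$. Hence (6) gives

$$\mathcal E_U\ge\sum_{k=1}^Km_k\,\mathbb E\|x_k\|^2.\tag{10}$$

Since $\mathbb E\|x_k\|^2\,\mathbb E\|x_k\|^{-2}\ge1$, inequality (7) follows from (9), (10) and Cauchy–Schwarz. □

### A Proof of Theorem 1

*Proof.* In a fixed environment, the episode has density $q_\mu=\prod_tq_t$ with respect to a measure that does not depend on $\mu$. By Scheffé's lemma, $\sqrt{q_\mu}$ is continuous in $L^2$. Its gradient is pointwise continuous and bounded in $L^2$, and so is weakly continuous. Therefore

$$\mathbb E[R\psi]=2\int R\sqrt{q_\mu}\,\nabla\sqrt{q_\mu}$$

is continuous in $\mu$. Integrating along segments and using Fubini's theorem shows that it equals $\nabla J(\mu)$. Thus $\widehat g_0$ is unbiased, and

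$$N\,\mathbf{Var}[\widehat g_0]\le\mathbb E[R^2\|\psi\|^2]\le\Delta^2\mathcal I.$$

For the lower bound, let $f$ be a bounded function of $h$. Consider the returns $R=\Delta\chi$, where $\chi=\pm1$ with probabilities $(1\pm\eta f(h))/2$ and $|\eta|$ is small. With expectations taken at $\eta=0$, unbiasedness says that

$$\mathbb E\Big[\widehat g\prod_{n=1}^N\big(1+\eta\chi^nf(h^n)\big)\Big]=\eta\Delta\,\mathbb E[f\psi].$$

Compare the coefficients of $\eta$. The sum $\sum_n\chi^nf(h^n)$ has mean zero and variance $N\mathbb Ef^2$. For each coordinate $i$, Cauchy–Schwarz therefore gives

$$\Delta^2\big(\mathbb E[f\psi_{(i)}]\big)^2\le\mathbf{Var}[\widehat g_{(i)}]\;N\,\mathbb Ef^2 .$$

Let $f$ run through truncations of $\mathbb E[\psi_{(i)}\mid h]$, and sum over $i$. □

We will use the following consequence. Suppose that, for every $\lambda>0$, some scheme satisfies

$$\mathcal E\le\lambda Q\quad\text{and}\quad\mathcal I\le Q/\lambda\tag{11}$$

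for all $\mu$ and all environments in $\mathcal K$. Taking $\lambda=\varepsilon/Q$ then gives $\Gamma(\mathcal K)\le Q^2$.

### B Proof of Theorem 2

*Proof.* First let $T\le\ell$, so that $\Lambda_0=\Lambda=\sum_td_t$. Independent Gaussian action noise with variances $\lambda d_t$ satisfies (11) with $Q=\sum_td_t$, even on $\mathcal K_{\rm fb}$. A static block with orthonormal $v_t$ and $s_t=d_tv_t$ has the same value. This proves the bounds of Theorems 2, 4 and 5 when $T\le\ell$.

Now let $T>\ell$. The first maximum in (1) is attained at some $w$ with $\sum_tw_t=\ell$. By Horn's theorem [8], every vector in $[0,1]^T$ with sum $\ell$ is the diagonal of an orthogonal projection of rank $\ell$. Factoring this projection gives $v_t\in\mathbb R^\ell$ with $\sum_tv_tv_t^\top=I$ and $\|v_t\|^2=w_t$. Take $s_t$ of length $d_t$ in the direction of $v_t$. This static block has value $\Lambda_0$, so Lemma 3 gives the lower bound.

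For the upper bound, choose $\kappa>0$ such that the numbers $w_t=\min\{1,d_t^2/\kappa^2\}$ sum to $\ell$. Draw $\theta\sim\mathcal N(\mu,(\lambda/\kappa)I)$. If $d_t\le\kappa$, play $\theta^\top s_t$. Otherwise use

$$y_t=\sqrt{d_t-\kappa}\;\frac{\mu^\top s_t}{d_t}+\sqrt\lambda\,\xi_t,\qquad
a_t=\frac\kappa{d_t}\theta^\top s_t+\sqrt{d_t-\kappa}\;y_t,$$

with a fresh $\xi_t\sim\mathcal N(0,1)$. In the second case,

$$z_t=\frac{\kappa}{d_t}(\theta-\mu)^\top s_t+\sqrt{\lambda(d_t-\kappa)}\,\xi_t.$$

In $\mathcal K_0$, the features are independent of the noise, so $\mathbb Ez_t^2\le\lambda d_t\sqrt{w_t}$ in both cases. Moreover,

$$\lambda\mathcal I\le\ell\kappa+\sum_t(d_t-\kappa)_+=\sum_t\big(\kappa w_t+(d_t-\kappa)_+\big)=\sum_td_t\sqrt{w_t}.$$

Hence (11) holds with $Q=\Lambda_0$.

For $d_t\equiv1$ and $T\ge\ell$, PGPE with $\Sigma=(\varepsilon/T)I$ has $\mathcal E\le\varepsilon$ and $\mathcal I=\ell T/\varepsilon$, so it attains the value. □

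### C Proof of Theorem 3

*Proof.* For REINFORCE, take any fixed unit features. Then $\mathcal E=T\sigma^2$. The score is a function of $h$, so $\bar{\mathcal I}=T/\sigma^2\ge T^2/\varepsilon$.

For PGPE, take $\mu=0$. The environment first shows the $\ell$ coordinate vectors, so the first $\ell$ actions reveal $\theta$. It then shows $\theta/\|\theta\|$ at every remaining step. Thus

$$\mathcal E=(T-\ell+1)\operatorname{tr}\Sigma,\qquad
\bar{\mathcal I}=\operatorname{tr}\Sigma^{-1}\ge\frac{\ell^2}{\operatorname{tr}\Sigma}\ge\frac{\ell^2(T-\ell+1)}{\varepsilon}.$$

Theorem 1 gives both claims. □

### D Proof of Theorem 4

*Proof.* By Appendix B, we may assume $T>\ell$. Define

$$F(u)=\ell u+\sum_t\Big(\sqrt{u^2+d_t^2}-u\Big).$$

By Cauchy–Schwarz, $d_t\sqrt{w_t(2-w_t)}+u(1-w_t)\le\sqrt{u^2+d_t^2}$. Summing over $t$ gives

$$\Lambda\le F(u)\qquad\text{for all }u\ge0.\tag{12}$$

Equality holds at $u=u_*$, as is seen by taking $w_t=1-u_*/\sqrt{u_*^2+d_t^2}$ and using (4).

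Take the records to be $y_0=\theta_0$ and $y_t=\sqrt{\delta_t}\,v_t^\top\mu+\sqrt\lambda\,\xi_t$. The numerator in (2) equals $\sqrt{\delta_t}\,y_t-\delta_tv_t^\top\theta_{t-1}$. So the actions are functions of the features and records, and refreshed PGPE is a smooth scheme with score (3). It follows that

$$\lambda\mathcal I=\ell u+\mathbb E\sum_t\delta_t\le F(u).$$

Put $e_t=\theta_t-\mu$. The update changes only the component along $v_t$, and

$$r_t\,v_t^\top e_t=u\,v_t^\top e_{t-1}+\sqrt{\lambda\delta_t}\,\xi_t .$$

Also, $z_t=\|s_t\|\,v_t^\top e_t$ and $r_t^2=u^2+\|s_t\|^2$. Therefore, however $s_t$ depends on the past,

$$\mathbb E\big[u^2\|e_t\|^2+z_t^2\,\big|\,\text{past},s_t\big]=u^2\|e_{t-1}\|^2+\lambda\delta_t .$$

Sum over $t$ and use $u^2\mathbb E\|e_0\|^2=\lambda\ell u$. This gives $\mathcal E\le\lambda F(u)$, so (11) holds with $Q=F(u_*)=\Lambda$. □

### E Proof of Theorem 5

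For $m>0$, put

$$w(m)=1-\frac1{\sqrt{1+m}},\qquad g(m)=\frac m{\sqrt{1+m}}.$$

A *packet* is a set of time steps, and its *mass* is the sum of $d_t^2$ over that set.

**Lemma 4.** *Let $0<\eta<1$. Given $L$ packets in time order, each of mass at least $m$, there is a reactive block on their steps, possibly empty, that satisfies (B), has dimension at most $Lw(m)$, and has value at least*

$$(1-\eta)Lg(m)-6H\sqrt{1+m},\qquad H=\Big\lceil\frac{2\ln(1/\eta)}{\ln(1+m)}\Big\rceil .$$

*Proof.* Put $\varrho=(1+m)^{-1/2}$ and $c=\sqrt{1-\varrho^2}$. For all $k\ge1$, let

$$f_k=L(1-\varrho)\varrho^{k-1},\qquad n_k=\lfloor f_k\rfloor,\qquad \nu_k=(n_k-2)_+ .$$

Use one round for each $k$ with $n_k\ge3$. Round $k$ takes the next $n_k$ packets, and there are enough of them because $\sum_kf_k=L$.

In the $i$-th packet of round $k$, show multiples of the $i$-th vector of an orthonormal basis of $V_k$. Choose their squared lengths to be at most $d_t^2$ and to sum to $m$. Then (5) holds with $m_k=m$, and the dimension is $n_1\le Lw(m)$.

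For every $k$, we have $\nu_k\ge(f_k-3)_+$ and $\nu_{k+1}\le\varrho f_k$. Hence $\nu_k^2-\nu_{k+1}^2\ge c^2f_k^2-6f_k$. This implies

$$\sqrt{\nu_k^2-\nu_{k+1}^2}\ge cf_k-6/c .$$

Indeed, this is trivial if the right side is negative, and otherwise $cf_k(cf_k-6/c)\ge(cf_k-6/c)^2$.

Multiply by $\sqrt m$ and sum over $k\le H$. The claim follows from $\sum_{k\le H}f_k=L(1-\varrho^H)\ge(1-\eta)L$, together with $c\sqrt m=g(m)$ and $\sqrt m/c=\sqrt{1+m}$. □

*Proof of Theorem 5.* We may assume $T>\ell$ by Appendix B, and $\eta:=\ell^{-1/5}\le1/2$ by taking $C\ge2$. All implied constants below are absolute.

Choose $u>0$ to solve (4) with right side $(1-\eta)\ell$. Both $\Lambda$ and the value of a design scale linearly with the features, so we may rescale to $u=1$. Then

$$\sum_tw(d_t^2)=(1-\eta)\ell.\tag{13}$$

Since $g(m)=w(m)+\sqrt{1+m}-1$, equations (12) and (13) give

$$G:=\sum_tg(d_t^2)=(1-\eta)\ell+\sum_t\Big(\sqrt{1+d_t^2}-1\Big)\ge(1-\eta)\max\{\ell,\Lambda\}.\tag{14}$$

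We divide the steps into three groups.

*Large steps: $d_t^2\ge\eta^{-2}$.* Give each step a one-dimensional static block of value $d_t\ge g(d_t^2)$. Since $w(d_t^2)\ge1-\eta$, its dimension is at most $w(d_t^2)/(1-\eta)$.

*Medium steps: $\eta^2\le d_t^2<\eta^{-2}$.* Sort these into classes $m\le d_t^2<(1+\eta)m$, where $m=\eta^2(1+\eta)^j$. There are $O(\eta^{-1}\ln(1/\eta))$ classes. Apply Lemma 4 to each class, with single steps as packets. For a class of size $L$,

$$Lw(m)\le\sum w(d_t^2),\qquad Lg(m)\ge\frac1{1+\eta}\sum g(d_t^2),$$

where the sums run over the class.

*Small steps: $d_t^2<\eta^2$.* Let $Y$ be their total mass. Group them greedily, in time order, into $L$ packets with masses in $[\eta,\eta+\eta^2)$, leaving a remainder of mass less than $\eta$. Then

$$L\eta\le Y\le L\eta(1+\eta)+\eta.$$

Apply Lemma 4 with $m=\eta$. Since $w$ is concave with $w(0)=0$, and $g(m)\le m$,

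$$Lw(\eta)\le Y\,\frac{w(\eta)}\eta\le\sum w(d_t^2),\qquad
Lg(\eta)\ge\frac{\sum g(d_t^2)-\eta}{(1+\eta)^{3/2}},$$

where the sums run over the small steps.

By (13), the dimensions of all the blocks sum to at most $\ell$. We can therefore place them in orthogonal subspaces. This gives a design whose environments lie in $\mathcal K_{\rm fb}$.

Every use of Lemma 4 has $\eta^2\le m\le\eta^{-2}$. Treating $m\le1$ and $m>1$ separately shows that $H\sqrt{1+m}=O(\eta^{-2}\ln(1/\eta))$. The total value is thus at least

$$\frac{1-\eta}{(1+\eta)^{3/2}}\,G-O\big(\eta^{-3}\ln^2(1/\eta)\big).$$

By (14), $G\ge\eta^{-5}/2$, so the error term is $O(\eta)G$. Using (14) again, the total value is at least $(1-O(\eta))\Lambda$. Lemma 3 completes the proof. □

### F Proof of Theorem 6

*Proof.* *Without feedback.* PGPE with $\Sigma=(\varepsilon/D)I$ has $\mathcal E\le\varepsilon$ and $\mathcal I=\ell D/\varepsilon$. Conversely, the static block $S_1=\sqrt{D/\ell}\,I$, with the coordinate vectors as its vectors $v$, has value $\sqrt{\ell D}$. Hence $\Gamma(\mathcal K'_0)=\ell D$.

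*Upper bound with feedback.* For $\kappa>0$, put $u_t=\kappa M_{T-t}$, and draw $\theta_0\sim\mathcal N(\mu,(\lambda/u_0)I)$. At step $t$, choose measurably an orthonormal eigenbasis $v_1,\dots,v_\ell$ of $S_t^\top S_t$, with eigenvalues $\sigma_i^2$. Set

$$r_i=\sqrt{u_t^2+\sigma_i^2},\qquad\delta_i=(r_i-u_{t-1})_+ .$$

In each direction with $\delta_i>0$, apply the parameter update in (2) with $(v_i,r_i,\delta_i)$, using independent noise and the record of Appendix D. Leave the other directions unchanged, and play $a_t=S_t\theta_t$.

With $e_t=\theta_t-\mu$, every direction satisfies

$$r_i\,v_i^\top e_t=(r_i-\delta_i)\,v_i^\top e_{t-1}+\sqrt{\lambda\delta_i}\,\xi_i,\qquad0\le r_i-\delta_i\le u_{t-1}.$$

Squaring and summing over $i$ gives

$$\mathbb E\big[u_t^2\|e_t\|^2+\|S_te_t\|^2\,\big|\,\text{past},S_t\big]\le u_{t-1}^2\|e_{t-1}\|^2+\lambda\sum_i\delta_i .$$

The step contributes $\mathbb E\sum_i\delta_i/\lambda$ to the information. By the arithmetic–geometric mean inequality and the recursion for $M_j$,

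$$r_i\le\frac{\kappa^2+u_t^2+\sigma_i^2}{2\kappa}=u_{t-1}+\frac{\sigma_i^2}{2\kappa}.$$

Thus $\sum_i\delta_i\le\|S_t\|_F^2/(2\kappa)$, and (11) holds with $Q=\ell\kappa M_T+D/(2\kappa)$. Minimizing over $\kappa$ gives $Q^2=2M_T\ell D$.

*Lower bound with feedback.* Put $f_1=1$, $f_{t+1}=M_{T-t}f_t$ and $n_t=\lfloor\ell f_t\rfloor$. For fixed $T$ and large $\ell$, we have $n_1>\dots>n_T\ge3$. Use one reactive block in which each step is a round, with $S_t=\sqrt{m_t}\,P_t$ and

$$m_t=\frac{D(\nu_t^2-\nu_{t+1}^2)}{Z\,n_t^2},\qquad Z=\sum_{t=1}^T\frac{\nu_t^2-\nu_{t+1}^2}{n_t}.$$

Then $\sum_t\|S_t\|_F^2=\sum_tm_tn_t=D$, and the block has value $\sqrt{DZ}$. As $\ell\to\infty$,

$$\frac Z\ell\longrightarrow\sum_{t=1}^Tf_t(1-M_{T-t}^2)=\sum_{t=1}^T\big(2M_{T-t+1}f_t-2M_{T-t}f_{t+1}\big)=2M_T .$$

Lemma 3 completes the proof. □

## References

[1] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *Proceedings of SODA*, 2017.

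[2] L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

[3] J. Dong, W. J. Su, and L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721, 2021.

[4] F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. arXiv:1808.09565, 2018.

[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[6] A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. In *Proceedings of TCC*, 2012.

[7] B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2):267–280, 1996.

[8] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 76:620–630, 1954.

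[9] C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. In *Proceedings of ICDT*, 2013.

[10] A. Montenegro, M. Mussi, A. M. Metelli, and M. Papini. Learning optimal deterministic policies with stochastic policy gradients. arXiv:2405.02235, 2024.

[11] L. Moser. On a problem of Cayley. *Scripta Mathematica*, 22:289–292, 1956.

[12] A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[13] A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

[14] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

[15] A. Raffin, J. Kober, and F. Stulp. Smooth exploration for robotic reinforcement learning. arXiv:2005.05719, 2020.

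[16] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[17] F. Sehnke, C. Osendorfer, T. Rückstiess, A. Graves, J. Peters, and J. Schmidhuber. Parameter-exploring policy gradients. *Neural Networks*, 23(4):551–559, 2010.

[18] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

[19] H. van Hoof, D. Tanneberg, and J. Peters. Generalized exploration in policy search. *Machine Learning*, 106:1705–1724, 2017.

[20] A. Vemula, W. Sun, and J. A. Bagnell. Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. arXiv:1901.11503, 2019.

[21] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

[22] T. Zhao, H. Hachiya, G. Niu, and M. Sugiyama. Analysis and improvement of policy gradient estimation. *Neural Networks*, 26:118–129, 2012.
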